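\documentclass[smallextended,natbib,runningheads]{svjour3}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\ve}{\varepsilon}
\newcommand{\stm}[2]{\par\bigskip\noindent\textbf{#1.} {\slshape #2}\par\medskip}
\newcommand{\rmk}[1]{\par\bigskip\noindent\textbf{#1.} }
\newcommand{\pf}{\noindent\textit{Proof. }}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Asymptotic theory of multiple-set canonical criteria in proportional dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study canonical analysis of a fixed number $K$ of sets of variables whose total dimension is at most proportional to the sample size $n$. Up to a Hausdorff distance that vanishes in probability, we determine the set of all sample covariance matrices that $K$ linear variates can attain, jointly with their population covariances. This set is described by only $K$ Gaussian vectors. The covariance operator is arbitrary with bounded norm. The observations are bounded scale mixtures of vectors whose quadratic forms satisfy a Lindeberg condition. For standardized sets of dimensions at most $(1-\ve)n$, this gives the first-order asymptotics of every continuous canonical criterion, including SUMCOR, SSQCOR and GENVAR, which are not eigenvalue problems. Without scale mixing, and for sets of equal dimension $cn$ with $0<c<1/K$, we obtain the limits of Kettenring's five criteria under mutual non-correlation. In the same setting, with $K\geq3$ and one common factor of equal loadings, the GENVAR directions have a discontinuous phase transition, strictly later than the continuous transition of MAXVAR.
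\end{abstract}

\section{Introduction}

Multiple-set canonical analysis selects one linear variate in each of $K$ sets of variables so as to optimize a function of their correlation matrix. Kettenring (1971) considered five such functions, known as SUMCOR, MAXVAR, SSQCOR, MINVAR and GENVAR, and many others are in use (e.g., Tenenhaus and Tenenhaus (2011)). The five criteria agree when $K=2$. For $K\geq 3$, MAXVAR and MINVAR come from the spectral analysis of one operator, whose asymptotic theory in fixed dimension is due to Nkiet (2017). The other three are non-convex problems on a product of spheres.

When the dimensions are comparable to the sample size $n$, sample canonical analysis is inconsistent. For two sets, its behaviour is known under independence (Wachter (1980), Johnstone (2008)) and under correlations of finite rank (Bao et al. (2019), Ma and Yang (2023), Bykhovskaya and Gorin (2023)). For several independent sets, Bao et al. (2024) treat the spectral statistics of the block correlation matrix. These works rest on spectral representations. We know of no published limit in this regime for the non-spectral criteria with $K\geq3$.

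In this paper we treat all criteria at once, for a general covariance operator $V$. Let $\Gamma(\alpha)$ be the population covariance matrix of the variates with directions $\alpha=(\alpha_1,\dots,\alpha_K)$. Draw $K$ vectors from $N(0,V)$, and let $W(\alpha)$ be the matrix of sums of products of the variates over these $K$ vectors, divided by $n$. Suppose that $K$ is fixed, the total dimension is $O(n)$, $V$ is bounded and the quadratic forms of the data satisfy a Lindeberg condition. Our main result, Theorem 3.3, says that the attainable pairs of population and sample covariance matrices are asymptotically the pairs
\[
\big(\Gamma(\alpha),\operatorname{Cov}(x+z)\big),\qquad x\sim N(0,\Gamma(\alpha)),\quad \E(zz^T)\preceq W(\alpha),
\]
where the dependence between $x$ and $z$ is arbitrary. Both inclusions hold, with no assumption of low rank, of convexity or of independent coordinates. Bounded scale mixtures are covered as well. The results are of first order: we obtain neither rates nor fluctuations.

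The statement is in the spirit of the comparison theorem of Gordon (1985). That theorem concerns one vector and Gaussian data, and it is one-sided unless the problem is convex (Thrampoulidis et al. (2015)). Two recent preprints give matrix versions: an inequality for non-convex problems (arXiv:2612.20278) and a convex min-max theorem (arXiv:2612.44434). Montanari and Zhou (2022) give outer and inner bounds for the attainable projections of isotropic Gaussian data, including a Wasserstein radius for one projection. Our auxiliary Theorems 3.1 and 3.2 are edge criteria of the type introduced by Lehner (1999); see Parmaksiz and van Handel (2025), Collins and Yamagishi (2026) and Montanari and Saeed (2026) for related formulas. Such formulas describe convex hulls, which do not suffice for the criteria studied here.

Section 2 gives the definitions and assumptions. The main theorem is proved in Section 3. In Section 4 we apply it to mutual non-correlation, to a common factor alternative and to elliptical distributions.

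\section{Multiple-set canonical criteria for Euclidean random variables}

Fix $K\geq2$. Let $X_1,\dots,X_K$ be centered random variables in Euclidean spaces $\mathcal X_k$ of dimensions $p_k$. The vector $X=(X_1,\dots,X_K)$ lies in the product space $\mathcal X$, of dimension $q$. Its covariance operator $V$ has blocks $V_{k\ell}$. All these objects may depend on $n$. We write $\widehat V_{k\ell}$ for the empirical covariance operators of $n$ independent copies of $X$, centered at the sample mean and with divisor $n$.

The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $\langle A,B\rangle=\tr(AB^T)$. ``Bounded'' means bounded uniformly in $n$, and ``w.h.p.'' means with probability tending to $1$. The letter $C$ denotes constants, and $\corr(S)$ is the correlation matrix associated with a covariance matrix $S$. For $\alpha\in\mathcal X$ put
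\[
\Gamma(\alpha)=(\alpha_k^TV_{k\ell}\alpha_\ell)_{k,\ell},\qquad
\widehat\Gamma(\alpha)=(\alpha_k^T\widehat V_{k\ell}\alpha_\ell)_{k,\ell},\qquad
\widehat R(\alpha)=\corr\widehat\Gamma(\alpha).
\]

\stm{Definition 2.1}{A canonical criterion is a continuous function $f$ on the $K\times K$ correlation matrices. The associated analysis optimizes $f(\widehat R(\alpha))$ over $\mathbb S=\{\alpha:\|\alpha_1\|=\dots=\|\alpha_K\|=1\}$.}

SUMCOR, MAXVAR and SSQCOR maximize $\mathbf 1^TR\mathbf 1$, $\lambda_{\max}(R)$ and $\tr R^2$. MINVAR and GENVAR minimize $\lambda_{\min}(R)$ and $\det R$. The MAXVAR value is $1+\widehat\rho_1$, where $\widehat\rho_1$ is the first sample canonical coefficient of Nkiet (2017). We assume the following throughout.

\medskip\noindent\textbf{(A1)} $q=O(n)$ and $V$ is bounded.

\medskip\noindent\textbf{(A2)} $X=\xi U$, with $\xi$ and $U$ independent. The scalar $\xi$ has a fixed law with compact support in $(0,\infty)$, and $\E\xi^2=1$. Putting $\chi_A=U^TAU-\E(U^TAU)$, we have for every $\ve>0$
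\begin{equation}\label{lind}
\sup_{\|A\|_2\leq1}\E\big(\chi_A^2\,1_{\{|\chi_A|>\ve\sqrt n\}}\big)\longrightarrow0 .
\end{equation}

\rmk{Remark 2.1} Condition (\ref{lind}) is Lindeberg's condition for $UU^T$, uniformly over directions. It holds for a fixed law with finite fourth moments. It also holds if $\sup_A\E|\chi_A|^s=o(n^{s/2-1})$ for some $s>2$. Under (A1) this covers two large classes. For linear images of independent standardized variables with bounded moments of order $2s$, one has $\E|\chi_A|^s=O(1)$ (Bai and Silverstein (2010), Lemma B.26). For log-concave vectors, $\E\chi_A^4=O(\log^2n)$, since the isotropic Poincar\'e constant is $O(\log n)$ (Klartag (2023)) and the moments of a quadratic polynomial are comparable (Carbery and Wright (2001)).

\medskip
Let $G^{(1)},\dots,G^{(K)}$ be independent $N(0,V)$ vectors, independent of the sample, and put
\[
W(\alpha)=\Big(\frac1n\sum_{j=1}^K\langle\alpha_k,G_k^{(j)}\rangle\langle\alpha_\ell,G_\ell^{(j)}\rangle\Big)_{k,\ell}.
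\]
For $\Gamma,W\succeq0$, let $\mathcal C(\Gamma,W)$ be the closure of the set of matrices $\operatorname{Cov}(\xi(x+z))$. Here $x\sim N(0,\Gamma)$ is independent of $\xi$, and $z$ is any random vector on the same space with $\E(zz^T)\preceq W$. When $\xi=1$, this is the set of Gram matrices of families $(x_k+z_k)$ in a Hilbert space, where $(x_k)$ has Gram matrix $\Gamma$ and $(z_k)$ has Gram matrix $\preceq W$.

\stm{Definition 2.2}{Let $Q:\mathcal X\to\R^d$, with $d$ fixed, be a vector of deterministic quadratic forms with bounded operators. The attainable set and its Gaussian model are
\begin{align*}
\mathcal S_n&=\{(Q(\alpha),\widehat\Gamma(\alpha)):\|\alpha\|\leq1\},\\
\mathcal G_n&=\{(Q(\alpha),S):\|\alpha\|\leq1,\ S\in\mathcal C(\Gamma(\alpha),W(\alpha))\}.
\end{align*}}

For example, $Q$ may record $\Gamma(\alpha)$, ridge penalties, or squared inner products with given directions.

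\section{Asymptotic theory}

It is convenient to work in a slightly larger framework, which will also absorb the centering. Let $U$ satisfy (\ref{lind}) with $\E(UU^T)$ bounded; it need not be centered. Let $\mathcal E$ be a Euclidean space of dimension $O(n)$. Let $Y$ be a matrix with a fixed number $m$ of columns in $\mathcal E$, each the image of $U$ under a bounded deterministic linear map. Let $\Xi$ be an independent $m\times m$ random matrix with a fixed, compactly supported law, and let $(Y_i,\Xi_i)_{i\leq n}$ be independent copies of $(Y,\Xi)$.

For a symmetric $m\times m$ matrix $B$ and a symmetric operator $Z$ on $\mathcal E$, put $B^\Xi=\Xi^TB\Xi$, $B_i=B^{\Xi_i}$ and
\[
\Gamma(Z)=\E(Y^TZY),\qquad V[B]=\E(YBY^T),\qquad \widehat V[B]=\frac1n\sum_{i=1}^nY_iB_iY_i^T .
\]
The map $\Gamma$ is deterministic, linear and positive, and $\|\Gamma(Z)\|\leq C\|Z\|_1$. We write $\Gamma(\alpha)=\Gamma(\alpha\alpha^T)$. By (\ref{lind}) there is a sequence $\delta_n\to0$ such that, for deterministic $Z$,
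\begin{align}
\PP\big(\|Y^TZY-\Gamma(Z)\|>\delta_n\sqrt n\,\|Z\|_2\big)&\leq\delta_n/n,\label{L1}\\
\E\|Y^TZY-\Gamma(Z)\|^2&\leq\delta_nn\|Z\|_2^2.\label{L2}
\end{align}

Put $\psi(B,M)=B(I-MB)^{-1}$. If $M\succeq0$ and $M^{1/2}BM^{1/2}\prec I$, then
\begin{equation}\label{psi}
x^T\psi(B,M)x=\max_u\big\{(x+M^{1/2}u)^TB(x+M^{1/2}u)-\|u\|^2\big\}.
\end{equation}
If $0\preceq M_1\preceq M$, then $M_1^{1/2}$ equals $M^{1/2}$ times a contraction. Hence $M_1$ satisfies the same condition, and $\psi(B,M_1)\preceq\psi(B,M)$. We call $M\succeq0$ \emph{admissible} for $B$ if $M^{1/2}B^\Xi M^{1/2}\prec I$ on the support of $\Xi$, and we then put
\[
P(B,M)=\E\,\psi(B^\Xi,M).
\]
Admissibility is a relatively open condition, and $P$ is continuous.

\subsection{Linear inequalities between empirical and population forms}

The first proof uses the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), with regularizing shifts as in Chafa\"{\i} and Tikhomirov (2018). We apply it to the whole inverse operator rather than to its trace.

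\stm{Theorem 3.1}{Let $M$ be admissible for $B$. Let $J_n\succ0$ be deterministic, with $J_n^{-1}$ bounded and $\Gamma(J_n^{-1})/n\preceq M+o(1)I$. Then, for every $\ve>0$, w.h.p.
\[
\widehat V[B]\preceq V[P(B,M)]+J_n+\ve I .
\]}

\pf Choose an admissible $M'\succ M$ such that $P'=P(B,M')$ satisfies $\|V[P'-P(B,M)]\|\leq\ve/2$. Put $P_i=\psi(B_i,M')$, and fix a large constant $b$ with $\|J_n^{-1}\|_2^2\leq bn$. Starting from $H_0=J_n$, define
\[
H_i'=H_{i-1}+\tfrac1nV[P'],\qquad H_i''=H_i'-\tfrac1nY_iB_iY_i^T,\qquad H_i=H_i''+s_iI,
\]
with inverses $Z_i',Z_i'',Z_i$. Here $s_i\geq0$ is the least number for which $\|Z_i\|_2^2\leq bn$. We stop at the first step at which $M_i=Y_i^TZ_i'Y_i/n$ fails to satisfy $M_i\preceq M'$.

Suppose that step $i$ is reached. Since $H_{i-1}\succeq(bn)^{-1/2}I$, we have $0\prec Z_i'\preceq(1+o(1))Z_{i-1}$. Convexity of the inverse gives
\[
Z_i'\preceq Z_{i-1}-\tfrac1nZ_i'V[P']Z_i'.
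\]
If $M_i\preceq M'$, then $M_i^{1/2}B_iM_i^{1/2}\prec I$, so $H_i''\succ0$. By Woodbury's formula, $Z_i''=Z_i'+Z_i'Y_i\psi(B_i,M_i)Y_i^TZ_i'/n$. Therefore
\begin{equation}\label{mart}
Z_i\preceq Z_i''\preceq Z_{i-1}+\Delta_i,\qquad \Delta_i=\tfrac1nZ_i'\big(Y_iP_iY_i^T-V[P']\big)Z_i'.
\end{equation}

Define $\Delta_i$ by this formula whenever step $i$ is reached, and as $0$ otherwise. These are martingale differences. For a bounded symmetric deterministic $A$ we have $\|Z_i'AZ_i'\|_2\leq\|Z_i'AZ_i'\|_1\leq Cbn$. By (\ref{L2}), the conditional variance of $\tr(A\Delta_i)$ is at most $Cb^2(1+\delta_nn)$. Doob's inequality gives
\[
\max_{i\leq n}\Big|\sum_{j\leq i}\tr(A\Delta_j)\Big|=o_P(n).
\]
Apply this to the entries of $\Gamma$. By (\ref{mart}), $\Gamma(Z_i')/n\preceq M+o_P(1)I$ uniformly over the steps reached. By (\ref{L1}) and a union bound, the same holds for $M_i$. So w.h.p. the process never stops.

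Finally,
\[
\tr Z_i''-\tr Z_i=\int_0^{s_i}\|(H_i''+sI)^{-1}\|_2^2\,ds\geq bn\,s_i .
\]
Summing and using (\ref{mart}), we get $bn\sum_is_i\leq\tr J_n^{-1}+o_P(n)$. If $b$ is large enough, then $\sum_is_i\leq\ve/2$ w.h.p. The result follows from $H_n\succ0$.\eop

Taking $\Xi=B=I$, $M=I/2$ and $J_n=CI$, we obtain
\begin{equation}\label{bound}
\Big\|\frac1n\sum_iY_iY_i^T\Big\|\leq C\quad\text{w.h.p.}
\end{equation}
The next theorem is a converse that tolerates finitely many exceptional eigenvalues. It uses leave-one-out identities, as in Silverstein and Bai (1995).

\stm{Theorem 3.2}{Let $D_n$ be bounded, symmetric and deterministic. Fix $B$, an integer $j\geq0$ and $\ve>0$. Suppose that the probability that $D_n-\widehat V[B]$ has at most $j$ negative eigenvalues does not tend to $0$. Then there are $s\in(0,\ve)$, an admissible $M$ and a subsequence along which
\[
J_n=D_n+sI-V[P(B,M)]
\]
has at most $j$ negative eigenvalues, $J_n^{-1}$ is bounded and $\Gamma(J_n^{-1})/n\to M$.}

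\pf \textit{Choice of $s$ and $M$.} Put $\eta=\ve/(2j+2)$ and $H=D_n+sI-\widehat V[B]$. Let $\mathcal A$ be the event that $H$ has at most $j$ negative eigenvalues and none in $(-\eta,\eta)$. By the pigeonhole principle, for some $s\in\{\eta,3\eta,\dots,(2j+1)\eta\}$, $\PP(\mathcal A)$ is bounded away from $0$ along a subsequence.

On $\mathcal A$ put $Z=H^{-1}$ and $\widehat M=\Gamma(Z)/n$. Along a further subsequence, the conditional law of the bounded matrix $\widehat M$ converges. Let $M$ be a point of the support of the limit. For every $\gamma>0$, the event $\mathcal A_\gamma=\mathcal A\cap\{\|\widehat M-M\|<\gamma\}$ satisfies $\liminf\PP(\mathcal A_\gamma)>0$. So it eventually meets any event that holds w.h.p. The negative part $Z_-$ of $Z$ has trace at most $j/\eta$, and hence $M\succeq0$.

\textit{Removing one observation.} The assertions of this paragraph hold w.h.p. on $\mathcal A$, for all $i$ simultaneously. Put $H_i=H+Y_iB_iY_i^T/n$. Let $v_i$ be a unit eigenvector of $H_i$ for an eigenvalue of least modulus; it is independent of $Y_i$. By (\ref{L1}), $\|Y_i\|^2\leq Cn$ and $\|Y_i^Tv_i\|^2\leq C\sqrt n$. Thus $\|(H-H_i)v_i\|=o(1)$, and $\|H_i^{-1}\|\leq2/\eta$. Define $Z_i=H_i^{-1}$ whenever this last bound holds, and $Z_i=0$ otherwise. Put $M_i=Y_i^TZ_iY_i/n$ and $N_i=Y_i^TZY_i/n$; both are bounded. Since $Z-Z_i$ has rank at most $m$, (\ref{L1}) gives $M_i=\widehat M+o(1)$. The resolvent identity gives
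\begin{equation}\label{loo}
(I-M_iB_i)Y_i^TZ=Y_i^TZ_i,\qquad (I-M_iB_i)N_i=M_i .
\end{equation}
In particular $I-M_iB_i$ has the bounded inverse $I+N_iB_i$.

\textit{Admissibility.} We have $N_i\succeq-Y_i^TZ_-Y_i/n$, and $\sum_i\tr(Y_i^TZ_-Y_i)/n\leq C$ by (\ref{bound}). So $N_i\succeq-\gamma I$ for all but $C/\gamma$ indices. Any neighbourhood of a point $\Xi$ of the support contains w.h.p. a positive fraction of the $\Xi_i$. Working on $\mathcal A_\gamma$ and letting $\gamma\to0$ in (\ref{loo}), we find $N\succeq0$ with $(I-MB^\Xi)N=M$. Then $E=I-M^{1/2}B^\Xi M^{1/2}$ is invertible and $N=M^{1/2}E^{-1}M^{1/2}$. The matrix $E$ preserves the range of $M$ and is the identity on its kernel. Hence $E\succ0$, and $M$ is admissible.

\textit{An approximate inverse.} We claim that on $\mathcal A$, with an error uniform over deterministic unit vectors $u,v$,
\begin{equation}\label{weak}
|u^TJ_nZv-u^Tv|\leq C\|\widehat M-M\|+o_P(1).
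\end{equation}
By (\ref{loo}),
\[
u^T\widehat V[B]Zv=\frac1n\sum_iu^TY_i\psi(B_i,M_i)Y_i^TZ_iv .
\]
By (\ref{bound}) and (\ref{loo}), the averages over $i$ of $\|Y_i^Tu\|^2$, $\|Y_i^TZv\|^2$ and $\|Y_i^TZ_iv\|^2$ are bounded w.h.p. Replacing $M_i$ by $M$ therefore costs at most the right side of (\ref{weak}). Also $\|(Z-Z_i)v\|\leq Cn^{-1/2}\|Y_i^TZv\|$. Since $HZ=I$, it remains to prove that
\[
\frac1n\sum_i\kappa_i^TZ_iv=o_P(1),\qquad \kappa_i=\big(Y_i\psi(B_i,M)Y_i^T-V[P(B,M)]\big)u .
\]
The $\kappa_i$ are independent and centered. For deterministic unit $w$ we have $\E|\kappa_i^Tw|\leq C$, and $\E|\kappa_i^Tw|^2\leq\tau_n=o(n)$ by (\ref{L2}).

Fix $t>0$ and put $w_i=(H_i-\mathrm itI)^{-1}v$. When $Z_i\neq0$ we have $\|w_i-Z_iv\|\leq Ct$. So replacing $Z_iv$ by $w_i$ costs at most $Ct$ in mean. Define $w_{i\ell}$ like $w_i$, with observation $\ell$ also removed. If $\|Y_\ell\|^2\leq Cn$, then $\|w_i-w_{i\ell}\|\leq C_tn^{-1/2}\|Y_\ell^Tw_{i\ell}\|$. The opposite event has probability at most $1/n$, and the difference is always at most $2/t$. Thus $\E\|w_i-w_{i\ell}\|^2\leq C_t/n$. For $i\neq\ell$, independence gives
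\[
\big|\E\,(\kappa_i^Tw_i)\overline{(\kappa_\ell^Tw_\ell)}\big|
=\big|\E\,\kappa_i^T(w_i-w_{i\ell})\,\overline{\kappa_\ell^T(w_\ell-w_{i\ell})}\big|\leq C_t\tau_n/n .
\]
Hence $\E|n^{-1}\sum_i\kappa_i^Tw_i|^2\to0$. Letting $t\to0$ proves (\ref{weak}).

\textit{Conclusion.} We use (\ref{weak}) on $\mathcal A_\gamma$ with $\gamma$ small. Taking for $u=v$ an eigenvector of $J_n$ with eigenvalue of least modulus gives $\|J_n^{-1}\|\leq2/\eta$ for large $n$. If $J_n$ had $j+1$ negative eigenvalues, applying (\ref{weak}) to pairs of their eigenvectors would show that $Z$ is negative definite on their span. This is impossible. Finally, for bounded symmetric deterministic $A$, average (\ref{weak}) over an orthonormal basis of vectors $v$, with $u=J_n^{-1}Av$. The terms are bounded, so
\[
n^{-1}|\tr A(Z-J_n^{-1})|\leq C\gamma+o_P(1)\quad\text{on }\mathcal A_\gamma .
\]
Thus $\limsup\|\Gamma(J_n^{-1})/n-M\|\leq C\gamma$ for every $\gamma>0$.\eop

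\subsection{Convexity and duality}

We will cut the attainable set into asymptotically convex slices. Let $\mathbf q_n$ be a vector of a fixed number of bounded quadratic forms on $\mathcal E$, and let $L_n$ be subspaces whose dimensions tend to infinity. We say that $\mathbf q_n$ is \emph{flat} on $L_n$ if, for all fixed $\theta$ and $j$, the smallest and the $j$-th smallest eigenvalues of $\theta\cdot\mathbf q_n$ on $L_n$ differ by $o(1)$. The convergence is then uniform for bounded $\theta$. Part (ii) below is a finite-dimensional analogue of the convexity of the joint essential numerical range (Li and Poon (2009)).

\stm{Lemma 3.1}{(i) If $\dim\mathcal E\geq n$, then $\mathbf q_n$ is flat on subspaces of codimension $o(n)$.

\noindent(ii) Let $\mathbf q_n$ be flat on $L_n$, with first coordinate $\|\alpha\|^2$. Let $\mathbf f_n=(\mathbf q_n,\mathbf l_n)$, where $\mathbf l_n$ is a bounded linear map into a fixed space, and let $\bar\alpha_n$ be bounded. Suppose that the distance from a point $y$ to $\mathbf f_n(\bar\alpha_n+L_n)$ does not tend to $0$. Then there are a rational vector $\theta$ and a rational $t>\theta\cdot y$ such that, along a subsequence, $\theta\cdot\mathbf f_n\geq t$ on $\bar\alpha_n+L_n$ and the quadratic part of $\theta\cdot\mathbf f_n$ is uniformly positive definite on $L_n$.}

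\pf (i) Fix $j$ and a finite $1/j$-net of unit vectors $\theta$. Start from $\mathcal E$. While the eigenvalue gap in the definition exceeds $1/j$ for some $\theta$ in the net, remove the first $j-1$ eigenvectors of that form. This raises its smallest eigenvalue by at least $1/j$ and lowers no other smallest eigenvalue. The number of steps is therefore bounded in $n$. Now let $j\to\infty$ slowly.

(ii) Let $\beta\in L_n$ be bounded, and let $L_n'\subset L_n$ have bounded codimension. We first find $\beta'\in L_n'$ with $\mathbf q_n(\beta')=\mathbf q_n(\beta)+o(1)$. We may assume $\|\beta\|=1$. Choose successively unit vectors $u_1,\dots,u_T\in L_n'$, mutually orthogonal for all the forms, such that
\[
\theta_i\cdot\big(\mathbf q_n(u_{i+1})-\mathbf q_n(\beta)\big)\leq o(1),\qquad\theta_i=\sum_{\ell\leq i}\big(\mathbf q_n(u_\ell)-\mathbf q_n(\beta)\big).
\]
This is possible by flatness and the min-max principle. Then $\|\theta_T\|^2\leq CT+o(1)$. So $\beta'=T^{-1/2}\sum_iu_i$ has error at most $CT^{-1/2}+o(1)$, and we let $T\to\infty$ slowly.

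Take bounded $\alpha,\alpha'\in\bar\alpha_n+L_n$. Put $a=(\alpha+\alpha')/2$ and $\beta=(\alpha-\alpha')/2$. Choose $\beta'$ in $\ker\mathbf l_n$ and orthogonal to $a$ for all the forms. By the parallelogram law,
\[
\mathbf f_n(a+\beta')=\tfrac12\big(\mathbf f_n(\alpha)+\mathbf f_n(\alpha')\big)+o(1).
\]
Along a subsequence, the sets $\mathbf f_n(\bar\alpha_n+L_n)$ converge in Kuratowski's sense to a nonempty closed set not containing $y$. By the last display this set is convex. Hence there are $\theta$ and a rational $t$ such that $\theta\cdot y<t$ and $\liminf\theta\cdot\mathbf f_n(\alpha_n)>t$ for all bounded $\alpha_n\in\bar\alpha_n+L_n$.

It follows that the quadratic part of $\theta\cdot\mathbf f_n$ is at least $-o(1)\|\cdot\|^2$ on $L_n$. For $\eta>0$, the function $\theta\cdot\mathbf f_n+\eta\|\cdot\|^2$ then has bounded minimizers on $\bar\alpha_n+L_n$, so the lower limit of its minimum exceeds $t$. Take $\eta$ small. Since $\|\mathbf f_n(\alpha)\|\leq C(1+\|\alpha\|^2)$, any rational vector close enough to $\theta+(2\eta,0,\dots,0)$ has the required properties.\eop

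Let $\widetilde{\mathcal C}(\Gamma,W)$ be the closure of the set of matrices
\begin{equation}\label{ctilde}
\E\big(\Xi(x+z)(x+z)^T\Xi^T\big),\qquad \E(xx^T\mid\Xi)=\Gamma,\quad\E(zz^T)\preceq W .
\end{equation}
Writing $x=\Gamma^{1/2}x'$ and $z=W^{1/2}z'$ shows that $\widetilde{\mathcal C}$, like $\mathcal C$, is continuous for the Hausdorff distance. Mixing joint laws shows that $\{(W,S):S\in\widetilde{\mathcal C}(\Gamma,W)\}$ is convex.

\stm{Lemma 3.2}{Fix $M\succ0$, $\Gamma\succeq0$, a symmetric matrix $S$ and $t\in\R$. There is a $W\succeq0$ with $S\in\widetilde{\mathcal C}(\Gamma,W)$ and $\langle M^{-1},W\rangle\leq t$ if, and only if,
\[
\langle B,S\rangle\leq\langle P(B,M),\Gamma\rangle+t
\]
for every $B$ for which $M$ is admissible.}

\pf Necessity follows from (\ref{psi}). For sufficiency, consider the pairs $(S,t)$ for which such a $W$ exists. They form a closed convex set, on which $t\geq0$. If our pair lies outside it, there are $B$ and $\beta\geq0$ such that
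\[
\langle B,S\rangle-\beta t>\sup_{x,z}\E\big((x+z)^TB^\Xi(x+z)-\beta z^TM^{-1}z\big),
\]
where $x$ is as in (\ref{ctilde}) and $z$ is square integrable. The supremum is finite, so $B^\Xi\preceq\beta M^{-1}$ on the support of $\Xi$. The strict inequality persists when $\beta$ is slightly increased, and we may then normalize $\beta=1$. Now $M$ is admissible for $B$, and by (\ref{psi}) the supremum equals $\langle P(B,M),\Gamma\rangle$. This contradicts the hypothesis.\eop

\subsection{Asymptotics of the attainable set}

\stm{Theorem 3.3}{Under (A1) and (A2), for every $Q$ as in Definition 2.2, the Hausdorff distance between $\mathcal S_n$ and $\mathcal G_n$ converges to $0$ in probability.}

\pf Steps 1 to 4 prove an uncentered version in the larger framework. In this version, $\widehat\Gamma$ is replaced by
\[
\widetilde\Gamma(\alpha)=\frac1n\sum_i\Xi_iY_i^T\alpha\alpha^TY_i\Xi_i^T,\qquad\text{so that}\quad\langle B,\widetilde\Gamma(\alpha)\rangle=\alpha^T\widehat V[B]\alpha ,
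\]
and $\mathcal C$ is replaced by $\widetilde{\mathcal C}$. We fix $m'\geq m$ and take $W(\alpha)=\zeta(\alpha)\zeta(\alpha)^T$. The $m'$ columns of $\zeta(\alpha)$ are $n^{-1/2}G_j^T\alpha$, where the $G_j$ are independent centered Gaussian matrices with the second moments of $Y$.

Adding to $\mathcal E$ a space on which $Y$ and $Q$ vanish does not change the sets, so we assume $\dim\mathcal E\geq n$. After this, we enlarge $Q$ so that its first coordinate is $\|\alpha\|^2$ and it includes the entries of $\Gamma(\alpha)$. For $u\in\R^d$, let $u_1$ and $\Gamma_u$ be the corresponding coordinates. It suffices to prove the convergence along a subsequence of any given subsequence.

\medskip\noindent\textit{Step 1: three preliminary facts.} By Lemma 3.1, $Q$ is flat on deterministic subspaces $L_n$ of codimension $o(n)$. Let $Q_\lambda$ be the operator of $\lambda\cdot Q$ on $L_n$. Along a subsequence, $\lambda_{\min}(Q_\lambda)$ converges for every $\lambda$. Let $\Omega$ be the open convex cone on which the limit is positive. For $\lambda\in\Omega$, extend $Q_\lambda^{-1}$ by zero on $L_n^\perp$, and put
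\[
\mu(\lambda)=\lim\Gamma(Q_\lambda^{-1})/n,\qquad\phi_n(\lambda,\alpha)=\min_{\beta\in\alpha+L_n}\lambda\cdot Q(\beta).
\]
The functions involved are locally Lipschitz in $\lambda$, uniformly for large $n$ and bounded $\alpha$. So the limit exists on $\Omega$ along a further subsequence. The following facts hold.

\smallskip\noindent(a) The vector $(Q,\widetilde\Gamma)$ is flat on $L_n$, in probability.

\smallskip\noindent(b) If $\lambda\in\Omega$ and $M\succ\mu(\lambda)$ is admissible for $B$, then uniformly in $\|\alpha\|\leq1$,
\[
\langle B,\widetilde\Gamma(\alpha)\rangle\leq\langle P(B,M),\Gamma(\alpha)\rangle+\lambda\cdot Q(\alpha)-\phi_n(\lambda,\alpha)+o_P(1).
\]

\noindent(c) If $\lambda\in\Omega$ and $\Theta\in\R^{m\times m'}$, then uniformly in $\|\alpha\|\leq1$,
\[
\min_{\beta\in\alpha+L_n}\{\lambda\cdot Q(\beta)-2\langle\Theta,\zeta(\beta)\rangle\}=\phi_n(\lambda,\alpha)-\tr(\Theta^T\mu(\lambda)\Theta)+o_P(1).
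\]

For (a), let $\sigma_1\leq\sigma_2\leq\cdots$ be the eigenvalues of $\lambda\cdot Q-\langle B,\widetilde\Gamma\rangle$ on $L_n$. They are bounded w.h.p. If (a) fails, there are $\lambda,B,j,t,\ve$ such that $\PP(\sigma_1<t-3\ve,\ \sigma_{j+1}\geq t)$ is bounded away from $0$ along a subsequence. Apply Theorem 3.2 on $L_n$ along this subsequence, with $D_n=Q_\lambda-tI$. The resulting $J_n$ equals $Q_{\lambda'}$ for a fixed $\lambda'$, so by flatness it is eventually positive definite. Theorem 3.1 then gives $\sigma_1\geq t-2\ve$ w.h.p., a contradiction.

For (b), let $J_n\succeq\ve I$ be the operator of the quadratic form $\lambda\cdot Q-\phi_n(\lambda,\cdot)+\ve\|\cdot\|^2$. Its compression to $L_n$ is $Q_\lambda+\ve I$. So $J_n^{-1}$ differs from $(Q_\lambda+\ve I)^{-1}\oplus0$ by a bounded operator of rank $o(n)$. Theorem 3.1 applies, and $\ve$ is arbitrary.

For (c), write $\langle\Theta,\zeta(\beta)\rangle=g^T\beta$ with $g\sim N(0,V[\Theta\Theta^T]/n)$. The minimizer defining $\phi_n(\lambda,\alpha)$ is $T\alpha$, where $T$ is bounded, deterministic and of rank $o(n)$. The left side of (c) equals $\phi_n(\lambda,\alpha)-2g^TT\alpha-g^TQ_\lambda^{-1}g$. Now $\E\|T^Tg\|^2\to0$. The variable $g^TQ_\lambda^{-1}g$ has variance $O(1/n)$, and its mean tends to $\tr(\Theta^T\mu(\lambda)\Theta)$. This proves (c).

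We pass to a subsequence along which, almost surely, $\widetilde\Gamma$ and $\zeta$ are bounded and (a)--(c) hold for all rational parameters. Flatness, and the limiting inequalities below, extend to real parameters by continuity.

\medskip\noindent\textit{Step 2: slices of the Gaussian model.} Let $\bar\alpha_n\in L_n^\perp$ have norm at most $1$. Consider a subsequence along which $\phi_n(\cdot,\bar\alpha_n)$ converges on $\Omega$. The limit $\phi$ is concave and positively homogeneous. Let $\mathcal W$ be the set of pairs $(u,W)$, with $W\succeq0$, such that
\begin{equation}\label{calW}
\langle M^{-1},W\rangle\leq\lambda\cdot u-\phi(\lambda)\qquad\text{for all }\lambda\in\Omega,\ M\succ\mu(\lambda).
\end{equation}
We claim that the images of $\bar\alpha_n+L_n$ under $(Q,W)$ converge to $\mathcal W$ in Kuratowski's sense.

By (c), every limit point $(u,\zeta)$ of values of $(Q,\zeta)$ on these slices satisfies
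\begin{equation}\label{zeta}
\lambda\cdot u-2\langle\Theta,\zeta\rangle\geq\phi(\lambda)-\tr(\Theta^T\mu(\lambda)\Theta)\qquad\text{for all }\lambda\in\Omega\text{ and all }\Theta .
\end{equation}
Taking $\Theta=M^{-1}\zeta$ gives (\ref{calW}) for $W=\zeta\zeta^T$. Conversely, let $(u,W)\in\mathcal W$. Since $m'\geq m$, we can write $W=\zeta\zeta^T$. The inequality $2\langle\Theta,\zeta\rangle\leq\tr(\Theta^TM\Theta)+\langle M^{-1},W\rangle$ gives (\ref{zeta}) as $M\downarrow\mu(\lambda)$. By (c), the separation in Lemma 3.1(ii) is then impossible. So $(u,\zeta)$ is a limit of values on the slices, and the claim follows.

\medskip\noindent\textit{Step 3: $\mathcal S_n$ is asymptotically contained in $\mathcal G_n$.} Fix a sample point. Suppose that $(Q(\alpha_n),\widetilde\Gamma(\alpha_n))\to(u,S)$ along a subsequence, with $\|\alpha_n\|\leq1$. Apply Step 2 to the projections $\bar\alpha_n$ of $\alpha_n$ on $L_n^\perp$. Put
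\[
\mathcal V=\{W\succeq0:S\in\widetilde{\mathcal C}(\Gamma_u,W)\},\qquad h(W;\lambda,\Lambda)=\langle\Lambda,W\rangle-\lambda\cdot u+\phi(\lambda).
\]
Let $\mathcal P$ be the set of pairs $\pi=(\lambda,\Lambda)$ with $\lambda\in\Omega$ and $\Lambda^{-1}\succ\mu(\lambda)$. By (b) and Lemma 3.2, for each $\pi\in\mathcal P$ the compact set $\{W\in\mathcal V:h(W;\pi)\leq0\}$ is nonempty. We show that these sets have a common point.

The set $\mathcal P$ is a convex cone. Indeed, for positive definite operators,
\[
(y_1+y_2)^T(J_1+J_2)^{-1}(y_1+y_2)\leq y_1^TJ_1^{-1}y_1+y_2^TJ_2^{-1}y_2 .
\]
Take $J_i=Q_{\lambda_i}$, and let $y_i$ be the projection of $Y\Lambda_ix$ on $L_n$, for $x\in\R^m$. Expectations and limits give $\Lambda\mu(\lambda_1+\lambda_2)\Lambda\prec\Lambda$ for $\Lambda=\Lambda_1+\Lambda_2$.

For $\pi_1,\dots,\pi_j\in\mathcal P$, the set $\{(h(W;\pi_i))_i:W\in\mathcal V\}+\R_+^j$ is convex. It is closed because each $h(\cdot\,;\pi_i)$ is coercive on $\mathcal V$. If it did not contain $0$, there would be weights $a_i\geq0$ with
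\[
0<\inf_{\mathcal V}\sum_ia_ih(W;\pi_i)\leq\inf_{\mathcal V}h\Big(W;\sum_ia_i\pi_i\Big)\leq0 .
\]
So the finite intersection property holds, and some $W\in\mathcal V$ satisfies $(u,W)\in\mathcal W$. By Step 2 and the continuity of $\widetilde{\mathcal C}$, the point $(u,S)$ is a limit of points of $\mathcal G_n$. The constraint $\|\alpha\|\leq1$ is restored by rescaling, since $u_1\leq1$.

\medskip\noindent\textit{Step 4: $\mathcal G_n$ is asymptotically contained in $\mathcal S_n$.} Condition on the Gaussian matrices, so that $\mathcal G_n$ is deterministic and bounded. Using finite nets, it suffices to consider a subsequence of points of $\mathcal G_n$ converging to some $(u,S)$. We must show that the distance from $(u,S)$ to $\mathcal S_n$ tends to $0$ along a further subsequence. Step 2 provides deterministic $\bar\alpha_n$, a function $\phi$, and a matrix $W$ with $(u,W)\in\mathcal W$ and $S\in\widetilde{\mathcal C}(\Gamma_u,W)$.

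Fix $\lambda$, $B$ and $t>\lambda\cdot u-\langle B,S\rangle$. We claim that the event
\begin{equation}\label{event}
\lambda\cdot Q-\langle B,\widetilde\Gamma\rangle\geq t\quad\text{on }\bar\alpha_n+L_n
\end{equation}
has probability tending to $0$. By homogeneity, (\ref{event}) says that the form
\[
(a,\beta)\mapsto\big(\lambda\cdot Q-\langle B,\widetilde\Gamma\rangle\big)(a\bar\alpha_n+\beta)-ta^2
\]
is non-negative on $\R\times L_n$. If the claim fails, apply Theorem 3.2 on this space with $j=0$. It gives an arbitrarily small $s>0$, an admissible $M$ and operators $J_n\succ0$. Define $\lambda'$ by the identity in $v\in\R^d$
\[
\lambda'\cdot v=\lambda\cdot v+sv_1-\langle P(B,M),\Gamma_v\rangle .
\]
The compression of $J_n$ to $L_n$ is $Q_{\lambda'}$. So $\lambda'\in\Omega$ and $\mu(\lambda')=M$. Evaluating $J_n$ at $a=1$ gives $\phi(\lambda')\geq t-s$. Apply (\ref{calW}) and Lemma 3.2 with $\lambda'$ and $M+\gamma I$, and let $\gamma\downarrow0$:
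\[
\langle B,S\rangle\leq\langle P(B,M),\Gamma_u\rangle+\lambda'\cdot u-\phi(\lambda')\leq\lambda\cdot u-t+2s .
\]
For small $s$ this contradicts the choice of $t$, which proves the claim.

Along a further subsequence, almost surely, each of the events (\ref{event}) with such rational parameters occurs only finitely often. By (a) and Lemma 3.1(ii), $(u,S)$ is a limit of values of $(Q,\widetilde\Gamma)$. Rescaling as before completes the uncentered version.

\medskip\noindent\textit{Step 5: centering.} The vector $(1,U)$ satisfies (\ref{lind}), because $\E(v^TU)^4=o(n)$ uniformly over unit vectors $v$. Apply the uncentered version with $\mathcal E=\R\times\mathcal X$, $m=m'=K+1$ and
\[
Y^T(\alpha_0,\alpha)=(\alpha_0,\alpha_1^TU_1,\dots,\alpha_K^TU_K)^T,\qquad\Xi=\operatorname{diag}(1,\xi,\dots,\xi).
\]
Including $\alpha_0^2$ and $\|\alpha\|^2$ in $Q$ and rescaling, we may restrict both sets to $\alpha_0=1$ and $\|\alpha\|\leq1$. The continuous map $S\mapsto(S_{k\ell}-S_{k0}S_{\ell0})_{k,\ell\geq1}$ sends $\widetilde\Gamma$ to $\widehat\Gamma$.

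Since $W_{00}\to0$, we may take $z_0=0$ in (\ref{ctilde}). The same map then sends $\widetilde{\mathcal C}$ onto $\mathcal C$. One inclusion follows by taking $x_0=1$. For the other, replace $(x_k,z_k)_{k\geq1}$, conditionally on $\xi$, by a Gaussian vector with the same conditional second moments and with mean $\E(x_0(x_k,z_k)_{k\geq1}\mid\xi)$. Finally, the limit in Step 2 does not depend on $m'$. Applied to the original $K$ variates, this lets us replace $K+1$ Gaussian vectors by $K$.\eop

\rmk{Remark 3.1} The two sets are independent, so both are within $o_P(1)$ of a deterministic sequence of sets. The law of $\mathcal G_n$ involves $U$ only through $V$. Hence the first-order behaviour of the analysis depends only on $n$, $V$ and the law of $\xi$.

\medskip
Canonical criteria are invariant under linear changes of coordinates within each set. From now on we take $V_{kk}=I$, which gives $\|V\|\leq K$, and (A2) refers to these standardized variables.

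\stm{Corollary 3.1}{Suppose that $p_k/n\to c_k\in[0,1)$ for all $k$. The blocks $V_{k\ell}$, $k\neq\ell$, are arbitrary.

\noindent(i) Theorem 3.3 remains true with $\alpha\in\mathbb S$, and with $\widehat R(\alpha)$ and $\corr S$ in place of $\widehat\Gamma(\alpha)$ and $S$. In particular, for every canonical criterion $f$,
\[
\max_{\alpha\in\mathbb S}f(\widehat R(\alpha))=\max_{\alpha\in\mathbb S}\ \max_{S\in\mathcal C(\Gamma(\alpha),W(\alpha))}f(\corr S)+o_P(1).
\]
(ii) Let $\xi=1$ and $\ve>0$. W.h.p., for every $\alpha\in\mathbb S$ there are families of unit vectors $(x_k)$ and $(y_k)$, with Gram matrices $\Gamma(\alpha)$ and $\widehat R(\alpha)$, such that the angle between $x_k$ and $y_k$ is at most $\arcsin\sqrt{c_k}+\ve$ for each $k$.}

\pf Include the $\|\alpha_k\|^2$ in $Q$ and rescale the blocks to restrict both sets to $\mathbb S$. The Gram matrix of $(n^{-1/2}G_k^{(j)})_{j\leq K}$ tends to $c_kI$, so $W_{kk}\leq c_k+o_P(1)$ uniformly on $\mathbb S$. For any constant $a$, the variable $x_k-a/\xi$ has $L^2$ norm at least $1$. The standard deviation of $\xi(x_k+z_k)$ is therefore at least $(1-\sqrt{W_{kk}})\min\operatorname{supp}\xi$. So w.h.p. both sets lie in a fixed compact set on which $\corr$ is continuous, and (i) follows.

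For (ii), the directions of the ball of radius $\sin\vartheta<1$ around a unit vector form the cap of angle $\vartheta$. Small errors in the Gram matrices are removed by small moves of the vectors, using polar decomposition.\eop

\section{Testing for mutual non-correlation}

We now consider the hypothesis $\mathcal H_0$ that $V_{k\ell}=0$ for all $k\neq\ell$, and alternatives of finite rank. The sets need not be independent under $\mathcal H_0$. We assume $p_k/n\to c_k\in(0,1)$.

\subsection{A limit set of finite dimension}

Suppose that $V_{k\ell}=O_kC_{k\ell}O_\ell^T$ for $k\neq\ell$. Here the $C_{k\ell}$ are fixed matrices, and the $O_k$ are isometries from spaces of fixed dimension into $\mathcal X_k$. For $\alpha\in\mathbb S$, put $s(\alpha)=(O_k^T\alpha_k)_k$. Let $\Gamma_s$ have unit diagonal and off-diagonal entries $s_k^TC_{k\ell}s_\ell$, so that $\Gamma(\alpha)=\Gamma_{s(\alpha)}$.

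\stm{Theorem 4.1}{The set $\{(s(\alpha),\widehat R(\alpha)):\alpha\in\mathbb S\}$ converges in probability, for the Hausdorff distance, to the closure $\mathcal L$ of the set of pairs $(s,\corr\operatorname{Cov}(\xi(x+z)))$. Here $\|s_k\|\leq1$, $x\sim N(0,\Gamma_s)$ is independent of $\xi$, and $\E z_k^2\leq c_k(1-\|s_k\|^2)$ for all $k$.

When $\xi=1$, a pair $(s,R)$ with all $\|s_k\|\leq1$ belongs to $\mathcal L$ if, and only if, there are unit vectors $(x_k)$ and $(y_k)$ with Gram matrices $\Gamma_s$ and $R$ such that
\begin{equation}\label{cap}
\langle x_k,y_k\rangle\geq\sqrt{1-c_k(1-\|s_k\|^2)},\qquad k=1,\dots,K .
\end{equation}}

\pf Apply Corollary 3.1 with $Q=ss^T$. This determines $s$ up to sign, and both sets are symmetric in $s$. Write $\alpha_k=O_ks_k+\beta_k$. We have $n^{-1/2}O_k^TG_k^{(j)}\to0$, and the Gram matrix of the remaining parts of the $n^{-1/2}G_k^{(j)}$ tends to $c_kI$. So, as $\beta_k$ varies, the vector $(n^{-1/2}\langle\alpha_k,G_k^{(j)}\rangle)_j$ asymptotically fills the ball of $\R^K$ with squared radius $c_k(1-\|s_k\|^2)$. This holds separately for each $k$. Hence $W(\alpha)$ asymptotically ranges over all $W\succeq0$ with these bounds on the diagonal. Condition (\ref{cap}) describes the corresponding caps.\eop

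Under $\mathcal H_0$ the variable $s$ is absent, and we denote the limit set by $\mathcal R$. For $K=2$, $\xi=1$ and $c_1+c_2\leq1$, its largest correlation is $\sin(\arcsin\sqrt{c_1}+\arcsin\sqrt{c_2})$. This is the upper edge found by Wachter (1980).

\subsection{Limits under the null hypothesis}

In this subsection and the next, $\xi=1$ and $c_1=\dots=c_K=c\in(0,1/K)$. Put $\nu=K-1$ and
\[
\Sigma(r)=(1-r)I+r\mathbf 1\mathbf 1^T,\qquad r_0=\sqrt{\frac{c}{\nu(1-c)}},\qquad R_\pm=(1-c)\Sigma(\pm r_0)^2 .
\]
The $R_\pm$ are correlation matrices. The matrix $R_\pm^{1/2}$ has the eigenvalue $a_\pm=\sqrt{1-c}\pm\sqrt{\nu c}$ once and the eigenvalue $b_\pm=\sqrt{1-c}\mp\sqrt{c/\nu}$ with multiplicity $\nu$. These numbers are positive. A \emph{sign change} of $R$ is a matrix $DRD$ with $D$ diagonal and $D^2=I$.

\stm{Lemma 4.1}{Among correlation matrices satisfying
\begin{equation}\label{trace}
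\tr R^{1/2}\geq K\sqrt{1-c},
\end{equation}
$R_+$ optimizes SUMCOR, MAXVAR and SSQCOR, and $R_-$ optimizes MINVAR and GENVAR. In each case, every optimizer is a sign change of the stated one.}

\pf Let $\sigma_j$ be the eigenvalues of $R^{1/2}$. They have mean $\cos\vartheta$ and variance $\sin^2\vartheta$, for some $\vartheta\in[0,\arcsin\sqrt c\,]$. By the Cauchy--Schwarz inequality, $|\sigma_j-\cos\vartheta|\leq\sqrt\nu\sin\vartheta$. Thus $a_-\leq\sigma_j\leq a_+$, with equality only for the spectrum of $R_-^{1/2}$ or $R_+^{1/2}$ respectively. This settles MINVAR and MAXVAR. It also settles SUMCOR, since $\mathbf 1^TR\mathbf 1\leq K\lambda_{\max}(R)$.

The polynomial $(x-a_+)(x-b_+)^2(x+a_++2b_+)$ is non-positive on $[0,a_+]$. It has no cubic term, and its linear coefficient is $2b_+(a_++b_+)^2>0$. Sum it over the $\sigma_j$, and use $\sum\sigma_j^2=K$ and (\ref{trace}). This gives $\tr R^2\leq\tr R_+^2$.

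Let $p$ be the quadratic that agrees with $\log x$ at $a_-$ and is tangent to it at $b_-$. Since $\log'''>0$, we have $\log x\geq p(x)$ for $x\geq a_-$. The equation $xp'(x)=1$ has two positive roots, so the linear coefficient of $p$ is positive. Summing as before gives $\det R\geq\det R_-$.

In the last two cases, equality forces all $\sigma_j$ to be interpolation nodes, and $\sum\sigma_j^2=K$ fixes the multiplicities. Finally, a correlation matrix with the spectrum of $R_\pm$ has the form $b_\pm^2I+(a_\pm^2-b_\pm^2)vv^T$ with all $v_k^2=1/K$.\eop

\stm{Theorem 4.2}{Let $\xi=1$ and $c_k=c\in(0,1/K)$. Under $\mathcal H_0$, the optimal sample values of the five criteria converge in probability to
\[
\begin{array}{ccccc}
\text{SUMCOR}&\ \text{MAXVAR}\ &\text{SSQCOR}&\ \text{MINVAR}\ &\text{GENVAR}\\[2pt]
Ka_+^2&a_+^2&a_+^4+\nu b_+^4&a_-^2&a_-^2b_-^{2\nu}.
\end{array}
\]}

\pf For orthonormal $x_k$ we have $\sum_k\langle x_k,y_k\rangle\leq\tr R^{1/2}$. So (\ref{trace}) holds on $\mathcal R$. Taking the canonical basis for $(x_k)$ and the rows of $R_\pm^{1/2}$ for $(y_k)$ shows that $R_\pm\in\mathcal R$. Now apply Theorem 4.1 and Lemma 4.1.\eop

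Thus a test that rejects $\mathcal H_0$ when a criterion passes its limit by a fixed amount has size tending to $0$.

\subsection{A common factor alternative}

Let $V_{k\ell}=r\,v_kv_\ell^T$ for $k\neq\ell$, with unit vectors $v_k$ and fixed $r\in[0,1)$. For any optimizer $\widehat\alpha\in\mathbb S$ of a criterion, put $\widehat s=(v_k^T\widehat\alpha_k)_k$.

\stm{Theorem 4.3}{Let $K\geq3$, $\xi=1$ and $c_k=c\in(0,1/K)$.

\noindent(i) For SUMCOR, MAXVAR and SSQCOR, $\widehat s\to0$ in probability if $r\leq r_0$. If $r>r_0$, there are constants with $0<\underline b(r)\leq\|\widehat s\|\leq\overline b(r)$ w.h.p., and $\overline b(r)\to0$ as $r\downarrow r_0$.

\noindent(ii) For GENVAR there are $r_*\in(r_0,\nu r_0)$ and $b>0$, depending only on $K$ and $c$, with the following property. If $r<r_*$, then $\widehat s\to0$ in probability. For every $r\in(r_*,1)$, $\|\widehat s\|\geq b$ w.h.p.}

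\pf By Theorem 4.1, it suffices to study the optimizers on $\mathcal L=\mathcal L(r)$. This compact set depends continuously on $r$ and is invariant under simultaneous sign changes of $s$ and $R$.

\textit{A trace inequality.} Take $(s,R)\in\mathcal L(r)$ and vectors as in (\ref{cap}). Each $y_k$ is proportional to some $x_k+z_k$ with $\|z_k\|^2\leq c(1-s_k^2)$. Since $\Gamma_s=\operatorname{diag}(1-rs_k^2)+rss^T\succ0$, we have $\|\sum\beta_kz_k\|^2\leq Kc\,\|\sum\beta_kx_k\|^2$ for all $\beta\in\R^K$. So $R$ is invertible.

Divide $x_k$ and $s_k$ by $\sqrt{1-c+cs_k^2}$ to obtain $\tilde x_k$ and $\tilde s_k\in[-1,1]$. The Gram matrix of the $\tilde x_k$ has diagonal entries $(1-c\tilde s_k^2)/(1-c)$ and off-diagonal entries $r\tilde s_k\tilde s_\ell$. Let $D=\operatorname{diag}(d_k)$, with $d_k\geq0$ and $\sum d_k=1$, and put $A=(DRD)^{1/2}$. Write $d_ky_k=\sum_\ell A_{k\ell}e_\ell$ with orthonormal $e_\ell$. By (\ref{cap}), $1\leq\sum_{k,\ell}A_{k\ell}\langle\tilde x_k,e_\ell\rangle$. The Cauchy--Schwarz inequality then gives
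\begin{equation}\label{key}
1\leq\frac{(\tr A)^2}{1-c}+(\tr A)\,\tilde s^TE(A)\tilde s,
\end{equation}
where $E(A)_{kk}=-cA_{kk}/(1-c)$ and $E(A)_{k\ell}=rA_{k\ell}$ for $k\neq\ell$. We draw two consequences.

\smallskip\noindent(a) Take $D=I/K$. If $E(R^{1/2})\prec0$, then (\ref{trace}) holds, strictly when $s\neq0$. Moreover
\[
E(R_\pm^{1/2})=\frac c{\sqrt{1-c}}\Big(\pm\frac r{\nu r_0}(\mathbf 1\mathbf 1^T-I)-I\Big).
\]
This matrix is negative definite at $R_+$ when $r<r_0$, and at $R_-$ when $r<\nu r_0$.

\smallskip\noindent(b) If $r\leq r_0$, then (\ref{trace}) holds on all of $\mathcal L(r)$. To see this, choose $D$ to minimize $\tau=\tr A$. For $d_k>0$ we have $d_k\,\partial\tau/\partial d_k=A_{kk}$, so the Lagrange conditions give $A_{kk}=\tau d_k$ for all $k$. Since $\sum_\ell A_{k\ell}^2=d_k^2$, it follows that $\sum_{\ell\neq k}|A_{k\ell}|\leq d_k\sqrt{\nu(1-\tau^2)}$. Insert this in (\ref{key}), using $2|\tilde s_k\tilde s_\ell|\leq\tilde s_k^2+\tilde s_\ell^2$ and $\sum d_k\tilde s_k^2\in[0,1]$:
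\[
1\leq\max\Big\{\frac{\tau^2}{1-c},\ \tau^2+\tau\sqrt{\frac{c(1-\tau^2)}{1-c}}\Big\}\leq\max\Big\{\frac{\tau^2}{1-c},\frac\tau{\sqrt{1-c}}\Big\}.
\]
Hence $K^{-1}\tr R^{1/2}\geq\tau\geq\sqrt{1-c}$.

\smallskip\textit{An explicit point.} For $r>r_0$, put
\[
t=\frac{\nu(1-c)r-c/r}{\nu(1-2c)r+(\nu-1)c}\in(0,1)
\]
and take all $s_k=\sqrt t$. Write $x_k=e\sin\varphi+f_k\cos\varphi$, where $e$ is a unit vector, the $f_k$ are the unit vertices of a centered regular simplex orthogonal to $e$, and $K\sin^2\varphi=1+\nu rt$. Obtain $y_k$ by adding $\arcsin\sqrt{c(1-t)}$ to $\varphi$. The Gram matrix of the $y_k$ has equal off-diagonal entries, and its eigenvalue on $\mathbf 1$ is
\[
\Big(\sqrt{(1+\nu rt)(1-c+ct)}+\sqrt{\nu r(1-t)\,c(1/r-t)}\Big)^2=(1+\nu r)(1-c+c/r).
\]
Here the choice of $t$ gives equality in the Cauchy--Schwarz inequality. This Gram matrix is therefore $R(r)=(1-c)\Sigma(r)\Sigma(r_0^2/r)$.

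\textit{Proof of (i).} Let $r\leq r_0$. By (b) and Lemma 4.1, an optimizer has $R=R_+$ after a sign change. If $r<r_0$, then (a) gives $s=0$. If $r=r_0$, then $E(R_+^{1/2})\preceq0$ has kernel $\R\mathbf 1$. So (\ref{key}), with $D=I/K$, is an equality and $\tilde s\in\R\mathbf 1$. Equality in the Cauchy--Schwarz inequality makes the $\tilde x_k$ orthogonal, and again $s=0$.

For $r>r_0$, the largest eigenvalue of $R(r)$ exceeds $a_+^2$. So $R(r)$ is better than $R_+$ for the three criteria, and no optimizer has $s=0$. Compactness and the continuity of $\mathcal L(r)$ give $\underline b$ and $\overline b$.

\textit{Proof of (ii).} Let $g(r)$ be the minimum of $\det R$ on $\mathcal L(r)$; it is continuous. If $r<r'$ and $(s,R)\in\mathcal L(r)$, then $(s\sqrt{r/r'},R)\in\mathcal L(r')$, with the same vectors. The constraint (\ref{cap}) becomes strict whenever $s_k\neq0$. Turning such a $y_k$ towards the span of the others lowers the determinant. Thus $g$ is non-increasing, and $g(r')<g(r)$ if some minimizer at $r$ has $s\neq0$.

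By (b), $g=\det R_-$ on $[0,r_0]$. For $x\in(0,1)$, the logarithmic derivatives of $\det\Sigma(x)$ and $\det\Sigma(-x/\nu)^2$ are
\[
-\frac{K\nu x}{(1+\nu x)(1-x)}\qquad\text{and}\qquad-\frac{2Kx}{(\nu+x)(1-x)} .
\]
The first is smaller because $\nu\geq2$. Since $\nu r_0<1$, we obtain
\[
g(\nu r_0)\leq\det R(\nu r_0)\leq(1-c)^K\det\Sigma(\nu r_0)<\det R_- .
\]
So $r_*=\max\{r:g(r)=\det R_-\}$ lies in $[r_0,\nu r_0)$, and all minimizers have $s=0$ when $r<r_*$.

For $r>r_*$, the minimizers violate (\ref{trace}) by Lemma 4.1. Let $(s,R)\in\mathcal L(r_*)$ be a limit point of minimizers as $r\downarrow r_*$. By (a), $R$ is not a sign change of $R_-$. Yet $\det R=\det R_-$, so by Lemma 4.1 $R$ also violates (\ref{trace}). Hence $s\neq0$, and (b) gives $r_*>r_0$. A limit point of minimizers as $r$ tends to a value in $(r_*,1]$ has determinant less than $\det R_-$, so it too has $s\neq0$. Compactness gives $b$.\eop

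\subsection{Case of elliptical distribution}

If $U$ is Gaussian, then $X$ is elliptical with characteristic generator $h(t)=\E\exp(-t\xi^2/2)$, and $4h''(0)=\E\xi^4$. In fixed dimension, this factor is the only correction needed for the test of Nkiet (2017, Theorem 4.2). In proportional dimension it gives only the first term of an expansion.

\stm{Theorem 4.4}{Let $U$ be Gaussian, let $\mathcal H_0$ hold, and put $\bar\xi=\max\operatorname{supp}\xi$.

\noindent(i) For a fixed law of $\xi$, as $\bar c=\max_kc_k\to0$, the set $\mathcal R$ is at Hausdorff distance $O(\bar c)$ from
\[
\Big\{I+\sqrt{4h''(0)}\,(A+A^T):\ A_{kk}=0,\ \sum_\ell A_{k\ell}^2\leq c_k\text{ for all }k\Big\}.
\]
(ii) If all $c_k=c$, the limit of $\widehat\rho_1$ is at least $(K-1)c\bar\xi^2/(1+c\bar\xi^2)$. For any $c\in(0,1)$, this limit can therefore be arbitrarily close to its maximal value $K-1$ while $4h''(0)$ is arbitrarily close to the Gaussian value $1$.}

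\pf (i) In Theorem 4.1, the off-diagonal correlations equal $\E\,\xi^2(z_kx_\ell+z_\ell x_k)+O(\bar c)$. The variables $\xi^2x_\ell/\sqrt{\E\xi^4}$ are orthonormal. So the coefficients $A_{k\ell}$ of $z_k$ on them range over the ball of radius $\sqrt{c_k}$.

(ii) Let $F=\{\xi>\bar\xi-\delta\}$. Take all $z_k$ equal to $\sqrt{c/\PP(F)}\,1_F$ times one independent random sign. Letting $\delta\to0$ shows that $\corr(I+c\bar\xi^2\mathbf 1\mathbf 1^T)\in\mathcal R$, which gives the bound. For the last assertion, give $\xi$ two values: a large one with very small probability, and one close to $1$ chosen so that $\E\xi^2=1$.\eop

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

A convex Gaussian min-max theorem for matrix variables. Preprint, arXiv:2612.44434.

A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. Preprint, arXiv:2612.20278.

Bai, Z., Silverstein, J.W. (2010). \textit{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.

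Bao, Z., Hu, J., Pan, G., Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. \textit{Ann. Statist.} 47.

Bao, Z., Hu, J., Xu, X., Zhang, X. (2024). Spectral statistics of sample block correlation matrices. \textit{Ann. Statist.} 52.

Batson, J., Spielman, D.A., Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \textit{SIAM J. Comput.} 41.

Bykhovskaya, A., Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.

Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \textit{Math. Res. Lett.} 8.

Chafa\"{\i}, D., Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \textit{Probab. Theory Related Fields} 170.

Collins, B., Yamagishi, Y. (2026). A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137.

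Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \textit{Israel J. Math.} 50.

Johnstone, I.M. (2008). Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy--Widom limits and rates of convergence. \textit{Ann. Statist.} 36.

Kettenring, J.R. (1971). Canonical analysis of several sets of variables. \textit{Biometrika} 58.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \textit{Ars Inveniendi Analytica}.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \textit{Amer. J. Math.} 121.

Li, C.-K., Poon, Y.-T. (2009). The joint essential numerical range of operators: convexity and related results. \textit{Studia Math.} 194.

Ma, Z., Yang, F. (2023). Sample canonical correlation coefficients of high-dimensional random vectors with finite rank correlations. \textit{Bernoulli} 29.

Montanari, A., Saeed, B. (2026). Variational formulas for the spectrum of block Wishart matrices. arXiv:2606.27774.

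Montanari, A., Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Nkiet, G.M. (2017). Asymptotic theory of multiple-set linear canonical analysis. arXiv:1704.06428.

Parmaksiz, E., van Handel, R. (2025). Computing extreme singular values of free operators. Preprint.

Silverstein, J.W., Bai, Z. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \textit{J. Multivariate Anal.} 54.

Srivastava, N., Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \textit{Ann. Probab.} 41.

Tenenhaus, A., Tenenhaus, M. (2011). Regularized generalized canonical correlation analysis. \textit{Psychometrika} 76.

Thrampoulidis, C., Oymak, S., Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \textit{Proc. 28th Conference on Learning Theory}.

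Wachter, K.W. (1980). The limiting empirical measure of multiple discriminant ratios. \textit{Ann. Statist.} 8.

\endgroup
\end{document}
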